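# Sharp Response Balance Guarantees of Optimal Subsampling Probabilities for Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling probabilities for softmax regression have been compared by how well they balance the responses in the subsample. We determine how much balance optimality can guarantee. The setting is the inverse probability weighted estimator, in the large-sample limit of a correctly specified model with $K+1$ categories, an intercept and square integrable covariates. The D-optimal probabilities, which do not depend on the model constraint, give every category between $1/(2K)$ and $1/2$ of the subsample, however imbalanced the full data are. For $K\ge2$ and at least one covariate besides the intercept, we prove three further results. The existing A-optimal, L-optimal and prediction-optimal probabilities guarantee no positive share. No admissible probabilities guarantee more than $1/(2K)$. Requiring a share $t\in[1/(2K),1/(K+1)]$ for every category leaves a worst-case D-efficiency of exactly $4Kt(1-Kt)$. A two-step algorithm enforces the required share and, for bounded covariates and a consistent pilot, asymptotically achieves at least this efficiency.

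*Keywords:* D-optimality, Imbalanced responses, Lewis weights, Model constraints, Optimal subsampling probabilities, Softmax regression.

## 1. Introduction

A subsample that nearly misses a category says little about that category. For this reason Yao, Zou and Wang [1] compare optimal subsampling probabilities for softmax regression by the composition of the subsample. In an example with all coefficients equal to zero, they find that the baseline constraint distorts the composition and the summation constraint does not. They also construct probabilities that are free of the constraint, by minimizing a prediction error. In that example the full data are already balanced. We ask what happens when they are not. How large a share can optimal subsampling guarantee to every category, and how much efficiency is lost by demanding more?

For two categories the answer is known. Local case-control sampling gives each response half of the subsample in expectation [2], and the same calculation applies to the optimal probabilities of [3]. For several categories, optimal probabilities were derived in [1, 4, 5], and estimators based on the sampled conditional likelihood were studied in [6, 7]. Probabilities that adapt to rare binary covariates were developed in [8]. For general estimators, Imberg, Axelson-Fisk and Jonasson [9] characterized D-optimal probabilities by a fixed-point equation and noted their invariance. That equation is the one defining $\ell_1$ Lewis weights [10, 11], which have also been used in coresets for binary classification [12]. To our knowledge, no positive lower bound on the category shares of an optimal subsample, uniform over softmax models, has been proved for three or more categories.

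Let $x\in\mathbb R^d$ be the covariate vector, with first coordinate 1. Let $y=(y_0,\dots,y_K)^\top$ indicate which of $K+1$ categories occurs. The model is

$$\Pr(y_k=1\mid x)=p_k(x)=\frac{\exp(x^\top\beta_k)}{\sum_{l=0}^K\exp(x^\top\beta_l)}. \tag{1}$$

Put $s=y-p(x)$ and $m=Kd$, and let the superscript $\circ$ delete coordinate 0 of a vector. Under the baseline constraint $\beta_0=0$, the score is $a=s^\circ\otimes x\in\mathbb R^m$.

From $N$ observations, draw $n$ with replacement using probabilities $\pi_i$, and maximize the log-likelihood weighted by $1/\pi_i$. Under the conditions of [4], given the data, $\sqrt n(\hat\beta_{\rm sub}-\hat\beta_{\rm full})$ is asymptotically normal with covariance matrix

$$V_N(\pi)=M_N^{-1}\Big(\frac1{N^2}\sum_{i=1}^N\frac{\hat a_i\hat a_i^\top}{\pi_i}\Big)M_N^{-1}.$$

Here $\hat a_i$ and $M_N$ are the scores and the average information at the full data maximum likelihood estimator (MLE). All our results concern this weighted estimator.

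When model (1) holds, we show that the D-optimal probabilities give each category a limiting share of at least $1/(2K)$, which is more than half of an equal share. For $K,d\ge2$, the probabilities of [1, 4] have no such guarantee, and the constant $1/(2K)$ cannot be improved without becoming inadmissible in some model. In that range we also find the exact worst-case cost of every required share. For example, exact balance can multiply the necessary subsample size by $(K+1)^2/(4K)$ under the D-criterion and by $(K+1)/2$ under the criteria of [1], and by no more.

Section 2 examines the existing probabilities. Section 3 gives the guarantee and the cost of exceeding it. Section 4 treats finite data and implementation, and Section 5 gives numerical values. Assumptions and proofs are in the appendix.

We write $e_k$ for the response vector of category $k$, and $a(x,k)$ for the score when $y=e_k$. The symbols $\preceq$ and $\prec$ denote the Loewner order and its strict version.

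## 2. Response Balance under Different Model Constraints

A *population* is a distribution of $(x,y)$ satisfying Assumption 1 in Appendix A. Its information matrix $M=E(aa^\top)$ is positive definite. A *rule* is a positive function $h(x,y)$ with $Eh=1$ for which $D(h)=E(aa^\top/h)$ is finite. It corresponds to the probabilities $\pi_i\propto h(x_i,y_i)$. The population versions of $V_N$ and of the expected fraction of draws from category $k$ are

$$V(h)=M^{-1}D(h)M^{-1},\qquad \sigma_k(h)=E(y_kh).$$

We call $\sigma_k(h)$ the *share* of category $k$, and the vector $\sigma(h)$ the *composition*.

### 2.1. Admissible Rules

A rule $h$ is *inadmissible* if some rule $h'$ has $V(h')\prec V(h)$. In that case $h'$ estimates every nonzero linear combination of the parameters more precisely. Otherwise $h$ is *admissible*.

**Theorem 1.** *In any population, a rule $h$ is admissible if and only if*

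$$h=\|La\|/E\|La\|\quad\text{almost surely} \tag{2}$$

*for some matrix $L\ne0$. Every admissible rule satisfies $\sigma_k(h)\le1/2$ for all $k$.*

The characterization follows from the usual supporting hyperplane argument of design theory [13]; see also [9, Proposition 1]. For $K=1$ the bound forces exact balance, as in [2].

### 2.2. The Existing Optimal Probabilities

The rule (2) minimizes $\operatorname{tr}\{LD(h)L^\top\}$. Let $G$ map baseline coefficients to summation coefficients. Let $\Omega=E(B^\top B)$, where $B$ is the Jacobian of $p(x)$ with respect to the baseline coefficients. The five rules of [1, 4] use the following injective matrices.

| Criterion | Baseline A | Baseline L | Summation A | Summation L | Prediction |
|---|---|---|---|---|---|
| $L$ | $M^{-1}$ | $I$ | $GM^{-1}$ | $G(G^\top G)^{-1}$ | $\Omega^{1/2}M^{-1}$ |

More generally, any linear identifiability constraint replaces $V$ by $HVH^\top$ for a fixed injective matrix $H$. Kiefer's criteria [14] under that constraint are

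$$\Phi_q(V)=\big[\operatorname{tr}\{(HVH^\top)^q\}\big]^{1/q},\qquad 0<q\le\infty,$$

where $q=\infty$ means the largest eigenvalue. A-optimality is the case $q=1$.

**Theorem 2.** *Let $K\ge2$ and $d\ge2$. Take any of the five criteria above, with any choice of baseline category, or any $\Phi_q$ with $0<q\le\infty$ under any fixed linear constraint. There is a sequence of populations with finitely supported covariates along which the composition of the optimal rule tends to $(1/2,1/2,0,\dots,0)$.*

Thus neither the summation constraint nor the prediction criterion protects the categories in general. Each can reach the most imbalanced composition that Theorem 1 allows.

## 3. Optimal Subsampling Probabilities with a Guaranteed Share

### 3.1. The D-optimal Rule

Let $b\in\mathbb R^r$ be an integrable random vector that is not concentrated on a proper subspace. There is a unique positive definite matrix $A_b$ with

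$$E\big(uu^\top/\|u\|\big)=I_r,\qquad u=A_bb, \tag{3}$$

where the ratio is read as zero when $u=0$. The function $w_b=\|A_bb\|$ is the $\ell_1$ *Lewis weight* of $b$ [10, 11]. Taking traces in (3) gives $Ew_b=r$.

The rule

$$h^{\rm D}=w_a/m$$

uniquely minimizes $\det V(h)$; see [9] and Lemma 1 below. Changing the constraint, or recoding the covariates linearly, multiplies the product of the nonzero eigenvalues of the covariance matrix by a constant. Hence $h^{\rm D}$ is unaffected by either change.

**Theorem 3.** *(i) In every population,*

$$\frac1{2K}\le\sigma_k(h^{\rm D})\le\frac12,\qquad k=0,\dots,K.$$

*(ii) Let $d\ge2$. For every $t>1/(2K)$, there is a population in which every admissible rule gives some category a share below $t$.*

*(iii) Let $d\ge2$. The closed convex hull of the compositions $\sigma(h^{\rm D})$, over all populations, is*

$$\Delta=\Big\{\sigma:\ \sum_k\sigma_k=1,\ \ \sigma_k\ge\frac1{2K}\text{ for all }k\Big\}.$$

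The bound in (i) involves neither the category frequencies, nor the coefficients, nor the covariate distribution. Its proof shows that $h^{\rm D}$ dominates, pointwise and for all $k$ at once, $1/K$ times a local case-control rule for category $k$ against the rest. In the extremal populations, one category dominates and the $K$ others are rare and occur in different regions of the covariate space.

The same domination protects the coefficients of each category. For a matrix $C$ of full row rank $r$, define the D-efficiency of $h$ for $C\beta$ as

$$\Big[\inf_{h'}\det\{CV(h')C^\top\}\Big/\det\{CV(h)C^\top\}\Big]^{1/r}.$$

When no $C$ is mentioned, $C=I_m$.

**Corollary 1.** *In every population, $h^{\rm D}$ has D-efficiency at least $1/K$ for every nonzero contrast $\sum_kc_k\beta_k$ with $\sum_kc_k=0$. If $d\ge2$, no choice of rules guarantees a larger constant in all populations simultaneously for $\beta_1-\beta_0,\dots,\beta_K-\beta_0$.*

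### 3.2. The Cost of Requiring More Balance

Fix $0<t\le1/(K+1)$ and require every share to be at least $t$. Let $h^*$ be the optimal rule for a given criterion, and let $\sigma$ be its composition. We rescale $h^*$ within categories:

$$h_t=h^*\sum_{k=0}^Ky_k\frac{\tau_k}{\sigma_k},\qquad\tau_k=\max(t,c\sigma_k), \tag{4}$$

where $c\in(0,1]$ is chosen so that $\sum_k\tau_k=1$. The composition of $h_t$ is $\tau$.

For a linear criterion, the efficiency of $h$ is the minimum of $\operatorname{tr}\{LD(\cdot)L^\top\}$ divided by its value at $h$. Like D-efficiency, it is a ratio of subsample sizes that give equal precision. Define

$$\mathcal E(t)=\inf_{\text{populations}}\ \sup\big\{\text{efficiency of }h:\ \min_k\sigma_k(h)\ge t\big\}.$$

**Theorem 4.** *Let $K\ge2$, $d\ge2$ and $0<t\le1/(K+1)$.*

*(i) For the D-criterion,*

$$\mathcal E(t)=\begin{cases}1,&t\le1/(2K),\\ 4Kt(1-Kt),&t>1/(2K).\end{cases}$$

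*(ii) For each of the five criteria in Section 2.2, $\mathcal E(t)=1-(K-1)t$.*

*In both cases the rule (4) has efficiency at least $\mathcal E(t)$ in every population.*

The supremum in $\mathcal E(t)$ is over all rules, so no more elaborate way of balancing has a better worst case than (4). Under the criteria of [1], every positive required share has a cost in the worst case. Under the D-criterion, shares up to $1/(2K)$ cost nothing.

## 4. Practical Implementation

Theorem 3(i) uses the correctness of model (1). The next result does not. Lewis weights are now computed under the empirical distribution of the data.

**Theorem 5.** *Consider any data set, with an intercept, for which the MLE exists and the scores $\hat a_i$ span $\mathbb R^m$.*

*(i) The probabilities minimizing $\det V_N(\pi)$ give each category total probability at least $1/(2Kd)$.*

*(ii) The probabilities proportional to the Lewis weights of the residuals $\hat s_i^\circ\in\mathbb R^K$ are L-optimal for a suitable $L$. They give each category total probability at least $1/(2K)$.*

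Each probability in (i) is at most $1/(Kd)$, so a category with a single observation receives no more than that. The factor $d$ therefore cannot be removed from (i).

The following algorithm adapts the two-step scheme of [3, 1]. It enforces the required share whether or not the model is correct.

**Algorithm 1** (Two-step subsampling with minimum share $t$; the default is $t=1/(2K)$).

1. Draw a pilot sample of size $n_1$ with replacement, using probabilities $\pi_i^0$. Compute the pilot estimator $\tilde\beta$ and the scores $\tilde a_i$ at $\tilde\beta$.
2. Starting from $Q=I$, iterate
$$Q\leftarrow\sum_{i\in\text{pilot}}\frac{\tilde a_i\tilde a_i^\top}{n_1N\pi_i^0\,(\tilde a_i^\top Q^{-1}\tilde a_i)^{1/2}}$$
to its fixed point $\tilde Q$. Put $\tilde w_i=(\tilde a_i^\top\tilde Q^{-1}\tilde a_i)^{1/2}$ for $i=1,\dots,N$.
3. Put $W_k=\sum_iy_{i,k}\tilde w_i$ and $\tilde\sigma_k=W_k/\sum_lW_l$. Obtain $\tilde\tau$ from $\tilde\sigma$ as in (4). For an observation in category $k$, set $\tilde\pi_i=\tilde\tau_k\tilde w_i/W_k$.
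4. Draw the second subsample with probabilities $\tilde\pi_i$ and maximize its weighted log-likelihood.

Step 2 is the iteration of [11, 9]. If the pilot scores span $\mathbb R^m$, it converges geometrically [11, Lemma 3.2]. Computing all $\tilde w_i$ takes $O(NK^2d^2)$ time, as for the A-optimal and prediction-optimal probabilities. Whenever the algorithm is defined, category $k$ receives total probability $\tilde\tau_k\ge t$. This counts draws, and draws from a very small category will repeat.

**Theorem 6.** *Under Assumptions 1 and 2, as $N\to\infty$ and $n_1\to\infty$,*

$$V_N(\tilde\pi)\to V(h_t),\qquad\min_\pi\det V_N(\pi)\to\det V(h^{\rm D})$$

*in probability, where $h_t$ is (4) with $h^*=h^{\rm D}$. The limiting D-efficiency of $\tilde\pi$ is 1 if $t\le1/(2K)$, and is at least $4Kt(1-Kt)$ otherwise.*

**Remark 1.** The rule proportional to the Lewis weight of $\|x\|s^\circ\in\mathbb R^K$ is cheaper, taking $O\{NK(K+d)\}$ time to evaluate. It has the form $\|x\|\,\|As^\circ\|$, so it is admissible. The proof of Theorem 3(i), with $\|x\|$ in place of $x$, shows that it also guarantees the share $1/(2K)$. It need not be D-optimal.

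## 5. Numerical Results

The values in this section come from closed-form expressions, not from simulation. We take ten categories, so $K=9$.

First let $x$ be independent of $y$, with two categories of probability $0.46$ and eight of probability $0.01$. Appendix B gives the following shares.

| Rule | Each frequent category | Each rare category |
|---|---|---|
| Uniform | 0.460 | 0.010 |
| Summation L, Prediction | 0.437 | 0.016 |
| Summation A, D-optimal | 0.100 | 0.100 |

The prediction rule leaves the rare categories well below $1/18\approx0.056$. The summation A-optimal rule is exactly balanced whenever $x$ and $y$ are independent, which includes the example in [1]. By Theorem 2, this does not extend to informative covariates.

The worst-case efficiencies from Theorem 4 are as follows.

| Required share $t$ | 0.02 | $1/18$ | 0.08 | 0.10 |
|---|---|---|---|---|
| D-criterion | 1 | 1 | 0.806 | 0.360 |
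| Criteria of [1] | 0.840 | 0.556 | 0.360 | 0.200 |

## Appendix A. Assumptions and Theoretical Proofs

### Assumptions

**Assumption 1.** Model (1) holds, the first coordinate of $x$ is 1, $E\|x\|^2<\infty$, and $E(xx^\top)$ is positive definite.

**Assumption 2.** The observations are independent copies of $(x,y)$, and $x$ is bounded. The estimators $\tilde\beta$ and $\hat\beta_{\rm full}$ are consistent, and $\max_i(N\pi_i^0)^{-1}=O_P(1)$.

Assumption 2 is used only in Theorem 6. Uniform and case-control pilots satisfy its last condition.

### Auxiliary Lemmas

Lemma 1 is essentially known [9–11]. Lemma 2 is a column version of the row monotonicity in [11, Lemma 5.5]. We prove both in the form we need.

**Lemma 1.** *Let $b\in\mathbb R^r$ be integrable and not concentrated on a proper subspace. Over positive definite matrices, $F(A)=E\|Ab\|-\log\det A$ has a unique minimizer $A_b$, which is the unique positive definite solution of (3). If $h>0$, $Eh=1$ and $E(bb^\top/h)$ is finite, then*

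$$\det E(bb^\top/h)\ge\det(rA_b^{-2}),$$

*with equality if and only if $h=w_b/r$ almost surely.*

*Proof.* We have $E\|Ab\|\ge\|A\|_{\rm op}\min_{\|z\|=1}E|z^\top b|$, and this minimum is positive. So $F$ has compact sublevel sets. It is also strictly convex, and hence has a unique minimizer.

With $Q=E(bb^\top/\|Ab\|)$, the stationarity condition is $AQ+QA=2A^{-1}$. The map $X\mapsto AX+XA$ is injective, so this is equivalent to $Q=A^{-2}$, which is (3).

Now put $R=\{E(bb^\top/h)\}^{-1/2}$. By the Cauchy–Schwarz inequality,

$$r=E(\|Rb\|^2/h)\ge(E\|Rb\|)^2.$$

Thus $c=r/E\|Rb\|\ge\sqrt r$. Both $cR$ and $A_b$ satisfy $E\|Ab\|=r$, so $F(cR)\ge F(A_b)$ gives $\det A_b\ge r^{r/2}\det R$. This is the stated inequality. Equality forces $cR=A_b$ and $h\propto\|Rb\|$. Conversely, $h=w_b/r$ gives $E(bb^\top/h)=rA_b^{-2}$. ∎

**Lemma 2.** *For $b$ as in Lemma 1 and any matrix $C$ of full row rank, $w_{Cb}\le w_b$ pointwise. In particular, $w_{Cb}=w_b$ if $C$ is invertible.*

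*Proof.* Put $u=A_bb$ and $u'=A_{Cb}Cb$. Then $u'=Uu$ with $U=A_{Cb}CA_b^{-1}$. Let $\lambda=\|U\|_{\rm op}>0$. Since $\|u'\|\le\lambda\|u\|$, applying (3) to both vectors gives

$$I=E\frac{u'u'^\top}{\|u'\|}\succeq\frac1\lambda\,U\,E\Big(\frac{uu^\top}{\|u\|}\Big)U^\top=\frac{UU^\top}{\lambda}.$$

The largest eigenvalue on the right is $\lambda$. Hence $\lambda\le1$ and $\|u'\|\le\|u\|$. ∎

The extremal populations have finite support. For such a population, write $\omega=(x,l)$ for the outcome with covariate $x$ and category $l$. A rule is then equivalent to the positive probability vector $\pi(\omega)=\Pr(\omega)h(\omega)$, and

$$V(h)=\sum_\omega\frac{v(\omega)v(\omega)^\top}{\pi(\omega)},\qquad v(\omega)=\Pr(\omega)M^{-1}a(\omega). \tag{A.1}$$

**Lemma 3.** *Let $d\ge2$. For $k=1,\dots,K$, let $\mathcal X_k$ consist of $d$ linearly independent vectors with first coordinate 1 and second coordinate in $(k-1/2,k+1/2)$. For $x\in\mathcal X_k$, put*

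$$x^*=\Big(\sum_{x'\in\mathcal X_k}x'x'^\top\Big)^{-1}x,\qquad b_x=e_k^\circ\otimes x^*.$$

*The $m$ vectors $b_x$ form a basis of $\mathbb R^m$. There are populations indexed by $T>0$, with covariate support $\bigcup_k\mathcal X_k$, such that for $x\in\mathcal X_k$ and $T\to\infty$,*

$$v_T(x,k)\to b_x,\qquad v_T(x,0)\to-b_x,\qquad v_T(x,l)\to0\quad(l\ne0,k).$$

*Proof.* The vectors $x^*$ form the basis dual to $\mathcal X_k$, which gives the first claim.

Let $z$ be the second coordinate of $x$. For $k\ge1$, define

$$f_k(x)=z^2-(z-k)^2-(K+1)^2,$$

which is linear in $x$ because of the intercept. Every $f_k$ is negative on the support. On $\mathcal X_k$ we have $f_k>f_l$ for all $l\ge1$ with $l\ne k$.

Take $\beta_0=0$ and $x^\top\beta_k=Tf_k(x)$. For $x\in\mathcal X_k$, take $\Pr(x)=c_Te^{-Tf_k(x)}$, where $c_T$ is the normalizing constant. Then, for $x\in\mathcal X_k$,

$$p_0(x)\to1,\qquad\Pr(x)p^\circ(x)/c_T\to e_k^\circ.$$

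Therefore $\Pr(x)p_l(x)a(x,l)/c_T$ tends to $e_k^\circ\otimes x$ for $l=k$, to $-e_k^\circ\otimes x$ for $l=0$, and to zero otherwise. Moreover,

$$\frac M{c_T}=\sum_x\frac{\Pr(x)}{c_T}\{\operatorname{diag}(p^\circ)-p^\circ p^{\circ\top}\}\otimes xx^\top\ \to\ \sum_{k=1}^K(e_k^\circ e_k^{\circ\top})\otimes\sum_{x\in\mathcal X_k}xx^\top.$$

This limit is invertible, and the stated limits follow. ∎

**Lemma 4.** *Suppose $v_j(\omega)\to v_\infty(\omega)$ on a finite set of outcomes. Let $\Phi$ be continuous and nondecreasing on the positive semidefinite matrices. For positive $\pi$ and $j\le\infty$, put*

$$\Psi_j(\pi)=\Phi\Big\{\sum_\omega v_j(\omega)v_j(\omega)^\top/\pi(\omega)\Big\}.$$

*With infima over positive probability vectors,*

$$\limsup_j\,\inf\Psi_j\le\inf\Psi_\infty.$$

*If positive probability vectors $\pi_j$ converge to $\pi$, then for every $\eta>0$, added to each coordinate,*

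$$\liminf_j\Psi_j(\pi_j)\ge\Psi_\infty(\pi+\eta).$$

*Proof.* The first claim follows from $\Psi_j(\pi)\to\Psi_\infty(\pi)$ for each positive $\pi$. For the second, eventually $\pi_j\le\pi+\eta$, so that $\Psi_j(\pi_j)\ge\Psi_j(\pi+\eta)$. ∎

### Proof of Theorem 1

*Proof.* By the Cauchy–Schwarz inequality,

$$\operatorname{tr}\{LD(h)L^\top\}=E(\|La\|^2/h)\ge(E\|La\|)^2, \tag{A.2}$$

with equality exactly when (2) holds. A rule of the form (2) therefore minimizes this trace and is admissible.

Conversely, let $h$ be admissible. The set

$$\mathcal C=\{D(h')+S:\ h'\text{ a rule},\ S\succeq0\}$$

is convex, because $1/h'$ is convex in $h'$. If $D(h)$ were an interior point, then $D(h)-\varepsilon I\in\mathcal C$ for some $\varepsilon>0$, contradicting admissibility. So there is a symmetric $W\ne0$ such that $D(h)$ minimizes $\operatorname{tr}(WX)$ over $X\in\mathcal C$. Since $S$ is arbitrary, $W\succeq0$.

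Take $L=W^{1/2}$. The rules proportional to $\|La\|+\eta\|a\|$ approach the lower bound in (A.2) as $\eta\downarrow0$. Hence $h$ attains that bound, and (2) holds.

Finally, $\sum_lp_l(x)a(x,l)=0$ for every $x$. The triangle inequality gives

$$p_k(x)\|La(x,k)\|\le\sum_{l\ne k}p_l(x)\|La(x,l)\|.$$

Taking expectations yields $\sigma_k\le1-\sigma_k$. ∎

### Proof of Theorem 2

*Proof. The L-optimal and prediction rules.* Let $x$ be uniform on $d$ linearly independent vectors and independent of $y$, so that $p$ is constant. Put

$$\Sigma=E(xx^\top),\qquad\phi=\operatorname{diag}(p^\circ)-p^\circ p^{\circ\top}.$$

Then $M=\phi\otimes\Sigma$ and $B=J\otimes x^\top$, where $J$ has zero column sums and its last $K$ rows form $\phi$. Thus $J\phi^{-1}s^\circ=s$, and the prediction rule is proportional to $\|s\|(x^\top\Sigma^{-1}x)^{1/2}$. The summation L-optimal rule is proportional to $\|s\|\|x\|$. For both rules,

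$$\sigma_k\propto p_k\|e_k-p\|. \tag{A.3}$$

For the baseline L-optimal rule, the same formula holds with the baseline coordinate deleted from $e_k-p$.

Let $p\to(1/2,1/2,0,\dots,0)$. In each case the terms with $k\ge2$ vanish, and the terms with $k=0,1$ have equal positive limits. This gives the required composition.

*The criteria $\Phi_q$, which include both A-optimal rules.* Each $\Phi_q$ is continuous, nondecreasing, homogeneous of degree one, and positive on nonzero positive semidefinite matrices. In a population with finite support it has a minimizing rule, because (A.1) is unbounded as any $\pi(\omega)\to0$. Every minimizing rule is admissible.

Apply Lemma 3 with $\mathcal X_2,\dots,\mathcal X_K$ fixed. Let $\mathcal X_1$ consist of $x_0=(1,1,0,\dots,0)^\top$ and the $d-1$ vectors obtained by adding $\delta<1/2$ to one of its last $d-1$ coordinates. For each such vector $x\ne x_0$, we have $x^{*\top}(x-x_0)=1$, and so $\|b_x\|\ge1/\delta$.

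Let $\delta_j\to0$, identifying the supports for different $j$ in the obvious way. Choose $T_j$ so large that every $v_{T_j}(\omega)$ is within distance 1 of its limit in Lemma 3. Divide these vectors by their largest norm, which does not change the minimizers. Along a subsequence, they converge to vectors $v_\infty(\omega)$ that are not all zero and that vanish outside $\mathcal S=\mathcal X_1\times\{0,1\}$. In particular, $\varphi=\inf\Psi_\infty$ is positive and finite.

Along a further subsequence, let the optimal $\pi_j$ converge to $\pi$, and put $\mu=\pi(\mathcal S)$. Only the coordinates in $\mathcal S$ affect $\Psi_\infty$. Homogeneity therefore gives

$$\Psi_\infty(\pi+\eta)\ge\varphi/(\mu+\eta|\mathcal S|).$$

By Lemma 4, the left side is at most $\varphi$. Letting $\eta\downarrow0$ shows that $\mu=1$. Hence $\sigma_0+\sigma_1\to1$, and Theorem 1 forces both shares to tend to $1/2$. ∎

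### Proof of Theorem 3

*Proof.* (i) The upper bound follows from Theorem 1. For the lower bound, fix $k\in\{0,\dots,K\}$ and put $b=(y_k-p_k)x$. Then $b=Ca$ for a matrix $C$ of rank $d$. This holds for $k=0$ as well, because $y_0-p_0=-\sum_{l\ge1}(y_l-p_l)$.

The Lewis weight of $b$ is $w_b=|y_k-p_k|\,\|A_bx\|$. Conditioning on $x$ gives

$$E(y_kw_b)=E\{p_k(1-p_k)\|A_bx\|\}=E\{(1-y_k)w_b\}.$$

The two outer terms sum to $Ew_b=d$, so each equals $d/2$. By Lemma 2,

$$\sigma_k(h^{\rm D})=\frac{E(y_kw_a)}{Kd}\ge\frac{E(y_kw_b)}{Kd}=\frac1{2K}.$$

(ii) Use the populations of Lemma 3, and let $h_T$ be any admissible rules in them. By Theorem 1, $\pi_T(\omega)\propto\|L_Tv_T(\omega)\|$ for some $m\times m$ matrix $L_T$ of norm one. Every sequence $T\to\infty$ has a subsequence along which $L_T\to L\ne0$. Along that subsequence,

$$\sigma_0(h_T)\to\frac{\sum_x\|Lb_x\|}{2\sum_x\|Lb_x\|}=\frac12.$$

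The denominator is positive because the $b_x$ form a basis. Thus $\sigma_0\to1/2$ uniformly over admissible rules. The smallest of the other $K$ shares is therefore at most $1/(2K)+o(1)$, uniformly.

(iii) For $h^{\rm D}$ in the same populations, $\sigma_0\to1/2$ and part (i) imply

$$\sigma(h^{\rm D})\to\Big(\frac12,\frac1{2K},\dots,\frac1{2K}\Big).$$

Relabelling the categories gives all permutations of this vector, and these are the vertices of $\Delta$. Part (i) gives the reverse inclusion. ∎

### Proof of Theorem 4

*Proof.* For probability vectors $\sigma$ and $\tau>0$, put

$$\chi(\sigma,\tau)=\sum_k\sigma_k^2/\tau_k.$$

This is the familiar variance inflation from departing from Neyman allocation [15]. It is jointly convex in $(\sigma,\tau)$. For positive $\sigma$, the Karush–Kuhn–Tucker conditions show that the vector $\tau$ in (4) is its unique minimizer subject to $\min_k\tau_k\ge t$.

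*(i) Lower bound.* For $t\le1/(2K)$, Theorem 3 gives $h_t=h^{\rm D}$. Let $t>1/(2K)$. Since $A_aD(h^{\rm D})A_a=mI$, the inequality of arithmetic and geometric means gives

$$\Big\{\frac{\det D(h_t)}{\det D(h^{\rm D})}\Big\}^{1/m}\le\frac{\operatorname{tr}\{A_aD(h_t)A_a\}}{m^2}=E\frac{(h^{\rm D})^2}{h_t}=\chi(\sigma,\tau).$$

By Theorem 3, $\sigma=\sum_j\lambda_j\sigma^{(j)}$ is a convex combination of the vectors $\sigma^{(j)}$ that have $1/2$ in position $j$ and $1/(2K)$ elsewhere. Let $\tau^{(j)}$ have $1-Kt$ in position $j$ and $t$ elsewhere. The vector $\sum_j\lambda_j\tau^{(j)}$ has all coordinates at least $t$. Minimality of $\tau$ and joint convexity give

$$\chi(\sigma,\tau)\le\sum_j\lambda_j\chi(\sigma^{(j)},\tau^{(j)})=\frac1{4(1-Kt)}+\frac1{4Kt}=\frac1{4Kt(1-Kt)}.$$

*(i) Upper bound.* Apply Lemma 4 to the populations of Lemma 3, with $\Phi=\det^{1/m}$. Since the $b_x$ form a basis, there is a constant $\kappa>0$ such that

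$$\Psi_\infty(\pi)=\kappa\prod_{k=1}^K\prod_{x\in\mathcal X_k}\Big\{\frac1{\pi(x,0)}+\frac1{\pi(x,k)}\Big\}^{1/m}. \tag{A.4}$$

Letting each of these $2m$ probabilities approach $1/(2m)$ shows that $\inf\Psi_\infty\le4\kappa m$.

Now take any rules with all shares at least $t>1/(2K)$, and pass to a subsequence with $\pi_T\to\pi$. The limiting share $\rho=\sum_x\pi(x,0)$ satisfies $\rho\le1-Kt<1/2$. The function $\log(1/u+1/v)$ is convex and decreasing on $u,v>0$. Jensen's inequality applied to (A.4) therefore gives

$$\Psi_\infty(\pi+\eta)\ge\kappa m\Big(\frac1{\rho+m\eta}+\frac1{1-\rho+m\eta}\Big).$$

Letting $\eta\downarrow0$, Lemma 4 bounds the limit superior of the D-efficiencies by

$$4\rho(1-\rho)\le4Kt(1-Kt).$$

The rules were arbitrary, so this proves (i).

*(ii)* Let $h^*$ be the rule (2), with composition $\sigma$, and let $h$ be any rule with composition $\tau'$. The Cauchy–Schwarz inequality within each category gives

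$$E\frac{\|La\|^2}{h}\ge\sum_k\frac{\{E(y_k\|La\|)\}^2}{\tau_k'}=(E\|La\|)^2\chi(\sigma,\tau').$$

Equality holds when $h$ is proportional to $h^*$ within each category. Thus $h_t$ is optimal among rules with all shares at least $t$, and its efficiency is $1/\chi(\sigma,\tau)$.

By Theorem 1, $\sigma$ belongs to the polytope of probability vectors with coordinates at most $1/2$. Its vertices are $(e_j+e_l)/2$ for $j\ne l$. Consider the feasible choice

$$\tau_k'=t+\{1-(K+1)t\}\sigma_k.$$

Then $\chi(\sigma,\tau')$ is convex in $\sigma$ and equals $1/\{1-(K-1)t\}$ at every vertex. This proves the lower bound on the efficiency.

Conversely, every feasible $\tau'$ has $\tau_0'+\tau_1'\le1-(K-1)t$. Hence

$$\chi(\sigma,\tau')\ge\frac{(\sigma_0+\sigma_1)^2}{1-(K-1)t}.$$

The populations of Theorem 2 have $\sigma_0+\sigma_1\to1$, which proves the upper bound. ∎

### Proof of Corollary 1

*Proof.* Write the contrast as $C\beta$, where $C$ has rank $d$, and put $b=CM^{-1}a$. Then $CV(h)C^\top=E(bb^\top/h)$. Lemma 2 gives $h^{\rm D}\ge w_b/m$, so

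$$CV(h^{\rm D})C^\top\preceq mA_b^{-2}.$$

By Lemma 1, every rule has $\det\{CV(h)C^\top\}\ge\det(dA_b^{-2})$. The efficiency is therefore at least $d/m=1/K$.

For sharpness, take any rules in the populations of Lemma 3, and a subsequence with $\pi_T\to\pi$. For some $k$, the outcomes with $x\in\mathcal X_k$ have total mass $\mu\le1/K$ under $\pi$. Let $\Phi$ be the $d$th root of the determinant of the diagonal block corresponding to $\beta_k-\beta_0$.

Then $\Psi_\infty$ has the form (A.4), with the product restricted to $\mathcal X_k$, exponent $1/d$, and a constant $\kappa'>0$. Its infimum is at most $4\kappa'd$. Jensen's inequality gives

$$\Psi_\infty(\pi+\eta)\ge4\kappa'd/(\mu+2d\eta).$$

By Lemma 4, the limit superior of the efficiency for this contrast is at most $\mu\le1/K$. ∎

### Proof of Theorem 5

*Proof.* By Lemma 1 for the empirical distribution, the D-optimal probabilities are $w_i/(Nm)$, where $w_i$ is the Lewis weight of $\hat a_i$. Each summand in the empirical version of (3) is at most $I$. Hence $w_i/N\le1$, which is the bound stated after the theorem.

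Fix $k$ and put $b_i=y_{i,k}-\hat p_k(x_i)$. Because of the intercept, $b_i$ is a linear function of $\hat s_i^\circ$, which is a linear function of $\hat a_i$. Both maps have full row rank.

The Lewis weight of the scalar $b_i$ is $N|b_i|/\sum_j|b_j|$. The score equation for the intercepts gives $\sum_ib_i=0$, and $b_i>0$ exactly when $y_{i,k}=1$. So these weights sum to $N/2$ over category $k$.

By Lemma 2, the Lewis weights of $\hat a_i$ and those of $\hat s_i^\circ$ each sum to at least $N/2$ over category $k$. Their totals are $NKd$ and $NK$, which proves both bounds. The weights in (ii) have the form $\|L\hat a_i\|$, so they are L-optimal by (A.2). ∎

### Proof of Theorem 6

*Proof.* By Lemma 1 applied to the weighted pilot sample, $\tilde Q^{-1/2}$ minimizes the convex function

$$\tilde F(A)=\sum_{i\in\text{pilot}}\frac{\|A\tilde a_i\|}{n_1N\pi_i^0}-\log\det A.$$

Fix $A$, and first evaluate the scores at the true $\beta$. Given the data, the sum then has mean $N^{-1}\sum_i\|Aa_i\|$ and variance $O_P(1/n_1)$. For bounded $x$ the scores are uniformly Lipschitz in $\beta$, so using $\tilde\beta$ changes the sum by $o_P(1)$. Thus

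$$\tilde F(A)\to E\|Aa\|-\log\det A\quad\text{in probability}.$$

We use the following standard fact [16, Theorem 2.7]. If random convex functions converge pointwise in probability on an open convex set, and the limit has a unique minimizer, then their minimizers exist with probability tending to one and converge to it. Hence $\tilde Q^{-1/2}\to A_a$ in probability.

Under Assumption 2, $\|a\|$ is bounded away from zero and infinity. It follows that

$$\max_i|\tilde w_i/w_a(x_i,y_i)-1|\to0\quad\text{and}\quad\tilde\sigma\to\sigma(h^{\rm D})$$

in probability. The vector $\tau$ depends continuously on positive $\sigma$, being the unique minimizer of $\chi(\sigma,\cdot)$ on a fixed compact set. Therefore

$$\max_i|N\tilde\pi_i/h_t(x_i,y_i)-1|\to0\quad\text{in probability}.$$

Consistency of $\hat\beta_{\rm full}$ and the law of large numbers now give $M_N\to M$ and $V_N(\tilde\pi)\to V(h_t)$.

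The same argument for the full data shows that the empirical Lewis matrix of the $\hat a_i$ tends to $A_a$. Lemma 1 then gives $\min_\pi\det V_N(\pi)\to\det V(h^{\rm D})$. The efficiency statement is the lower bound in the proof of Theorem 4(i), which holds for all $K$ and $d$. ∎

## Appendix B. Calculations for Section 5

Suppose that $x$ and $y$ are independent. The summation L-optimal and prediction shares are given by (A.3).

For the A-optimal rules, $M^{-1}a=(\phi^{-1}s^\circ)\otimes\Sigma^{-1}x$. The vector $p_k\phi^{-1}(e_k-p)^\circ$ equals $e_k^\circ$ for $k\ge1$, and equals $-\mathbf 1_K$ for $k=0$. Under the baseline constraint, the shares are therefore in the ratio $\sqrt K:1:\dots:1$. Under the summation constraint, these vectors become $e_k-\mathbf 1_{K+1}/(K+1)$. They have equal lengths, so the shares are equal.

For the D-optimal rule, independence shows that $A_{s^\circ}\otimes A_x$ solves (3) for $a$. Hence $w_a=w_{s^\circ}w_x$. The $K+1$ vectors $p_k(e_k-p)^\circ$ span $\mathbb R^K$ and sum to zero, so an invertible linear map sends them to the vertices of a centred regular simplex. After a suitable scaling, the image of $s^\circ$ satisfies (3) with the identity matrix. By Lemma 2, all shares equal $1/(K+1)$.
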